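# One More Level per Interest: A Feedback Threshold for Multi-Vector Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-Promoting Collaborative Metric Learning (DPCML) gives each user $C$ vectors and scores an item by its distance to the nearest one. We study when such preferences can be learned efficiently if no embedding is observed and the users' response curves are unknown.

We prove that $C+1$ suitably graded feedback levels suffice. Examples are a rating on $C+1$ stars, the clicks from $C$ exposures, and comparisons against $C$ sampled items. For fixed $C$, a polynomial-time algorithm reaches squared error $\varepsilon$ in every embedding dimension and under every sampling distribution. In a large system with a common response curve, it uses $\varepsilon^{-O(C)}$ observations per user and item.

We also prove that $C+1$ is an exact threshold. With $C+1$ graded levels, some single-vector model always has polynomially large correlation with the feedback. For every nonconstant analytic channel with at most $C$ outcomes, all such correlations can be smaller than any fixed power of the signal. Finally, under the noisy sparse parity assumption, the exponent $\Theta(C)$ is optimal among all polynomial-time learners.

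## 1 Introduction

Collaborative Metric Learning (CML) [1] places users and items in one Euclidean space and recommends nearby items. One point is a poor summary of a user with several interests, especially when some of them are rare. Bao et al. [2] therefore proposed DPCML, which keeps $C$ points per user and takes the minimum distance. The same idea appears with inner products in [3].

Multi-vector models are now known to be much more expressive than single-vector ones [4, 5], and [2] studies the gap between their training and test losses. Neither kind of result shows that an accurate predictor can be *found*. There are three difficulties. All embeddings are hidden. The minimum is nonsmooth and destroys low rank. The score is visible only through a coarse and noisy response. Existing completion guarantees typically assume a single low-rank matrix or have rates that deteriorate with the latent dimension (Appendix A). This leads to our first question:

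> *Can the preferences of multi-interest users be learned in polynomial time from a number of observations per user that is independent of the dimension?*

**Contributions.** Theorem 1 gives a positive answer for every fixed $C$, provided the feedback has $C+1$ graded levels. The algorithm needs no item features and no knowledge of the response curve, which may differ between users. It assumes nothing about separation of interests or about which pairs are sampled. To our knowledge, it is the first such guarantee even for $C=2$.

The key observation is geometric. The expected feedback traces a curve in $\mathbb R^C$, and the $C$ distances from a user to an item mark $C$ points on it. The hyperplane through these points depends *analytically* on the distances and contains the true expected feedback, whichever interest is nearest. We show that a calibrated predictor lying close to these hyperplanes must be accurate.

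The number of levels is central to this argument, so we also ask:

> *Are $C+1$ levels and an exponent linear in $C$ really needed?*

Theorem 2 shows that $C+1$ is exactly the number of levels at which single-vector models are guaranteed to detect the signal. Theorem 3 shows, under a standard hardness assumption, that no efficient algorithm has an exponent $o(C)$.

## 2 Methodology

### 2.1 Preliminary

Let $\mathcal U$ and $\mathcal I$ be finite sets of users and items, and let $C\ge2$. User $u$ has vectors $g_u^1,\dots,g_u^C$ and item $v$ has a vector $g_v$. As in [2], they lie in a ball of $\mathbb R^d$, whose radius we scale to $1$. Users with fewer interests repeat a vector. For $x=(u,v)$ put
$$
a_c(x)=\tfrac12\|g_u^c-g_v\|^2-1\in[-1,1],\qquad s(x)=\min_{c\le C}a_c(x).
$$
Up to an affine change, $s$ is the DPCML score. Write $a=(a_1,\dots,a_C)$.

The *max norm* $\|F\|_{\max}$ of a matrix on $\mathcal U\times\mathcal I$ is the least value of $\max_u\|p_u\|\cdot\max_v\|q_v\|$ over factorizations $F(u,v)=\langle p_u,q_v\rangle$ of any dimension. It measures the size of $F$ as a single-vector model. Expanding the square gives $\|a_c\|_{\max}\le2$. A *sign product* is a matrix $\sigma(u,v)=\alpha(u)\beta(v)$ with $\alpha,\beta$ taking values $\pm1$.

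### 2.2 Motivating Example

Let $C=2$, and suppose the feedback provides unbiased estimates of both $s$ and $s^2$. Let $s$ have mean $m$ and variance $V>0$, and put $H=(a_1-m)(a_2-m)+V$. Subtracting the identity $(a_1-s)(a_2-s)=0$ gives
$$
H=(a_1+a_2)(s-m)-(s^2-\mathbb Es^2),
$$
and therefore
$$
\mathbb EH^2=\operatorname{Cov}\big(s,(a_1+a_2)H\big)-\operatorname{Cov}(s^2,H).
$$
Wherever $s\ge m$ we have $H\ge V$, so the left side is positive. Both $H$ and $(a_1+a_2)H$ have bounded max norm. Hence some single-vector model correlates with $s$ or with $s^2$, and a learner can use it to make progress. Theorem 2(b) shows that $s$ alone is not enough.

### 2.3 Graded Feedback

We encode the feedback by a statistic $z\in\mathbb R^C$ with mean $\psi(s)$, and call $\psi$ the *link*. Write $\Psi=(1,\psi_1,\dots,\psi_C)$. Let $E_\rho\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$.

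**Definition 1 (Graded link).** A map $\psi:[-1,1]\to\mathbb R^C$ is *graded*, with constants $\rho>1$ and $\kappa>0$, if:

1. each $\psi_j$ extends holomorphically to $E_\rho$, with $|\psi_j|\le1$ there;
2. for all $t_0<\dots<t_C$ in $[-1,1]$,
$$
\big|\det\big(\Psi(t_0),\dots,\Psi(t_C)\big)\big|\ge\kappa\prod_{i<j}(t_j-t_i).
$$

Condition 2 says that $\Psi$ is an extended Chebyshev system [6]. The following models have graded links after $z$ is multiplied by a constant.

**Star ratings.** Let $y\in\{0,\dots,C\}$ follow the ordered logit model $\mathbb P(y\ge j)=(1+e^{\beta s+\theta_j})^{-1}$, with unknown $\beta>0$ and $\theta_1<\dots<\theta_C$. Take $z_j=\mathbb 1[y\ge j]$. With $w=e^{\beta t}$, multiplying $\Psi$ by $\prod_j(1+e^{\theta_j}w)$ gives a basis of the polynomials of degree at most $C$ in $w$. The Vandermonde formula then gives Condition 2.

**Repeated clicks.** Let $y\sim\mathrm{Binomial}(C,p(s))$, where the unknown $p$ is analytic near $[-1,1]$ and $p'<0$ on that interval. The statistic $z_j=\binom yj/\binom Cj$ has mean $p(s)^j$, so the determinant is again a Vandermonde determinant.

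**Sampled comparisons.** Suppose $u$ compares $v$ with $C$ independent items $v'$, drawn from a law depending only on $u$. Each time, $v$ wins independently with probability $(1+e^{\beta(s(u,v)-s(u,v'))})^{-1}$. The number of wins is binomial with
$$
p_u(t)=\mathbb E_{v'}\big(1+e^{\beta(t-s(u,v'))}\big)^{-1}.
$$
These functions are bounded by $1$ on $|\operatorname{Im}t|<\pi/(2\beta)$, and their slopes on $[-1,1]$ are uniformly negative. So each user has a graded link, with constants common to all users.

### 2.4 Optimization

Users are divided into $L$ known groups, and users in one group share a link. The main cases are $L=1$ and $L=|\mathcal U|$.

Fix $\delta>0$ with $1/\delta$ an integer, and partition $[-1,1]^C$ into cubes of side $\delta$. Consider a predictor $h:\mathcal U\times\mathcal I\to[-1,1]^C$. Two pairs lie in the same *cell* if their users are in the same group and their predictions are in the same cube. Set $h_0=1$. We use two families of tests $T$:

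- **Matrix tests:** $T=h_l\sigma$, where $0\le l\le C$ and $\sigma$ is a sign product.
- **Cell tests:** $T$ takes values $\pm1$ and is constant on each cell.

**Algorithm.** Start from $h=0$ and repeat the following steps for at most $C/\delta^2+1$ rounds.

1. Draw a fresh batch. Let $\hat c_j(T)$ be the batch average of $(z_j-h_j(x))T(x)$.
2. For each $j$ and $l$, maximize $\hat c_j(h_l\sigma)$ over $\sigma$ to within a constant factor, using Lemma 1. For each $j$, maximize $\hat c_j$ over cell tests by taking the sign of the total residual in each cell.
3. If one of the tests found has $\hat c_j(T)\ge2\delta$, replace $h_j$ by $h_j+\delta T$, clipped to $[-1,1]$. Otherwise return $h$.

This loop belongs to the multicalibration family [7, 8, 9]. What is new is that these tests force accuracy for a minimum of $C$ hidden matrices.

## 3 Generalization Analysis

**Assumption 1 (Observations).** The samples $(x,z)$ are i.i.d., and $x=(u,v)$ has an arbitrary unknown law $\mu$. We have $\mathbb E[z\mid x]=\psi_u(s(x))$ and $\mathbb Ez_j^2\le1$. Each unknown link $\psi_u$ is graded with constants $(\rho,\kappa)$ and depends only on the group of $u$.

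Put $B_0=4\ln5/\ln\rho$ and $B=12(B_0+1)$. Neither depends on $C$. All proofs are in Appendix B.

**Theorem 1 (Efficient learning of DPCML).** Under Assumption 1, there is $K=K(C,\rho,\kappa)$ with the following property. For every $\varepsilon\in(0,1)$, the algorithm with suitable $\delta$ and batch size uses at most
$$
K\Big((|\mathcal U|+|\mathcal I|)\,\varepsilon^{-BC}+L\,\varepsilon^{-BC^2}\Big)
$$
samples. Its running time is polynomial in this quantity. With probability at least $0.99$, it returns $h$ satisfying
$$
\mathbb E_{x\sim\mu}\big\|h(x)-\psi_u(s(x))\big\|^2\le\varepsilon .
$$

The dimension $d$ appears nowhere. The guarantee also yields a ranking bound for rare interests.

**Corollary 1 (Minority interests).** Suppose also that $\psi_{u,1}'\le-c<0$. Let $(u,v,v')$ be random, with $(u,v)$ and $(u,v')$ each of law $\mu$. On the event of Theorem 1, every margin $\lambda>0$ and every set $A$ of pairs with $\mu(A)>0$ satisfy
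$$
\mathbb P\Big(s(u,v)+\lambda\le s(u,v')\ \text{ and }\ h_1(u,v)\le h_1(u,v')\ \Big|\ (u,v)\in A\Big)\le\frac{8\varepsilon}{c^2\lambda^2\mu(A)}.
$$

Thus an interest group of mass $\mu(A)$ is ranked accurately at a cost polynomial in $1/\mu(A)$, although the learner is never told which group it is.

**Remark 1.** The proof uses only $|a_c|\le1$ and $\|a_c\|_{\max}\le2$. It therefore also covers the inner-product model of [3] and models with a separate item embedding for each interest.

## 4 Tightness Analysis

### 4.1 The Number of Levels

A *channel* is a finite list of outcome probabilities $\pi_i(t)=\mathbb P(y=i\mid s=t)$ that are analytic near $[-1,1]$ and not all constant. In this section all users share one channel. An *instance* consists of $\mathcal U$, $\mathcal I$, the embeddings and $\mu$. Define its *signal* and *visibility* by
$$
\mathrm{sig}=\max_i\operatorname{Var}\pi_i(s(x)),\qquad
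\mathrm{vis}=\max_i\sup_{\|F\|_{\max}\le1}\big|\operatorname{Cov}\big(\mathbb 1[y=i],F(x)\big)\big| .
$$

**Theorem 2 (The threshold is $C+1$).**

(a) Suppose some statistic of $y$ has a graded link, as for the $(C+1)$-level ratings and click counts of Section 2.3. Then every instance has $\mathrm{vis}\ge\mathrm{sig}^{BC}/K$, where $K$ depends only on $C$ and the channel.

(b) Suppose the channel has at most $C$ outcomes. Then, for every $k$, there are instances with arbitrarily small $\mathrm{sig}>0$ and $\mathrm{vis}\le\mathrm{sig}^k$.

Part (b) gives a strong form of the advantage of DPCML over CML. Consider predicting the most informative indicator $\mathbb 1[y=i]$ under squared loss. The true model improves on the best constant by $\mathrm{sig}$. A matrix $F$ improves on it by at most $2\|F\|_{\max}\,\mathrm{sig}^k$, whatever its rank.

Part (b) is a barrier for learning through such correlations, including the tests of Section 2.4. It is not a hardness theorem for all algorithms, since a learner might exploit the pattern of observed pairs.

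### 4.2 The Exponent

For hardness we use the prediction form of the noisy sparse parity assumption, which goes back to [10, 11].

**Assumption 2.** There are $\alpha>0$ and $\eta\in(0,1/2)$ such that the following holds for every sufficiently large fixed $k$. Let $w\in\{0,1\}^q$ be uniform. An algorithm receives $q^{\alpha k}$ independent uniform $k$-sets $S\subset[q]$, each labelled by the parity of $w$ on $S$. Each label is flipped independently with probability $\eta$. Then no $\mathrm{poly}(q)$-time algorithm predicts the parity on a fresh uniform $k$-set with probability at least $0.9$ for all large $q$.

**Theorem 3 (The exponent is linear in $C$).** Suppose Assumption 2 holds and $C$ is sufficiently large. Let $y\sim\mathrm{Binomial}(C,(1-s)/2)$. For no constant $K$ does a polynomial-time learner achieve the guarantee of Theorem 1 from
$$
K(|\mathcal U|+|\mathcal I|)\,\varepsilon^{-\alpha C/2}+\varepsilon^{-K}
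$$
samples. This holds even when $\mu$ is uniform and the channel is known.

For this channel, Theorem 1 applies with $\rho=2$ for every $C$. Under Assumption 2, efficient learning in a large system therefore takes $\varepsilon^{-\Theta(C)}$ observations per user and item.

## 5 Conclusion & Future Remarks

Users with a fixed number $C$ of interests can be learned in polynomial time from $C+1$ graded feedback levels, with all embeddings and links unknown. For example, an ordered-logit five-star scale supports four interests. Reducing the scale to one bit can hide the signal from every single-vector model of polynomial norm, even with two interests.

The constants depend on $C$ and deteriorate as the link approaches a noiseless step. The output predicts feedback and does not recover the embeddings. Whether a different method can learn in polynomial time from one bit per observation remains open.

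## References

[1] C.-K. Hsieh et al. Collaborative metric learning. WWW 2017.

[2] S. Bao, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang. The minority matters: a diversity-promoting collaborative metric learning algorithm. NeurIPS 2022.

[3] J. Weston, R. Weiss, H. Yee. Nonlinear latent factorization by embedding multiple user interests. RecSys 2013.

[4] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475.

[5] M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494.

[6] S. Karlin, W. Studden. *Tchebycheff Systems*. 1966.

[7] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[8] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.

[9] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.

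[10] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

[11] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

[12] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

[13] Y. Cao, Y. Xie. Categorical matrix completion. arXiv:1507.00421.

[14] R. Ganti, L. Balzano, R. Willett. Matrix completion under monotonic single index models. NeurIPS 2015.

[15] S. Chatterjee. Matrix estimation by universal singular value thresholding. Ann. Statist., 2015.

[16] Y. Li, D. Shah, D. Song, C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867.

[17] A. Ghosh, A. Pananjady, A. Guntuboyina, K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. IEEE Trans. Inf. Theory, 2022.

[18] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.

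[19] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

[20] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

[21] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. IEEE TPAMI, 2005.

[22] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[23] M. Minsky, S. Papert. *Perceptrons*. 1969.

[24] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[25] M. Bun, N. Mande, J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544.

[26] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[27] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

## Appendix A: Prior Arts

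### A.1 Matrix Completion

Max-norm methods are dimension-free and allow arbitrary sampling [12], but they compete only with a single-vector model. Categorical observations [13] and unknown monotone links [14] have been treated for one low-rank matrix. Methods for general Lipschitz latent-variable models [15, 16] apply to minima, but their rates deteriorate with the latent dimension. Theorem 1 is dimension-free and allows both a minimum and unknown links.

### A.2 Learning with Observed Features

Max-affine regression has been analyzed with additive noise under distributional assumptions on the covariates [17]. For intersections of halfspaces with binary labels, the distribution-free bounds of [18, 19] are superpolynomial in the inverse margin. The work closest to ours in method is [20], which learns one linear function with an unknown link through calibrated multiaccuracy.

### A.3 Sources of the Techniques

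Multiplying the equations of several components to remove an unknown assignment is the idea behind generalized PCA [21]. Lemma 3 replaces that product by a determinant adapted to the link. Approximation of analytic functions with polynomially bounded norm is used as in [22].

The case $e=1$ of Lemma 6 is a form of the Minsky–Papert theorem on two halfspaces [23]; the lemma extends it to any number of moments. We pass to matrices by the pattern matrix method [24]. For $C=2$, Theorem 2(b) is close in spirit to known communication lower bounds for intersections [25]. The encoding of a local predicate in Theorem 3 is inspired by [26].

## Appendix B: Bounds and Their Proofs

### B.1 Preliminary Lemmas

Through the proof of Theorem 1, $K$ denotes a constant depending only on $(C,\rho,\kappa)$. Its value may change between occurrences.

The max norm is a norm, and tensoring factorizations shows that it is submultiplicative under entrywise products. A matrix depending only on $u$ has max norm equal to its largest absolute entry. We also use the following result.

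**Lemma 1 (Grothendieck; Alon–Naor [27]).** For a real matrix $R$, let $\omega(R)$ be the maximum of $\langle R,\sigma\rangle$ over sign products. Then $|\langle R,F\rangle|\le2\|F\|_{\max}\,\omega(R)$ for all $F$. A deterministic polynomial-time algorithm finds $\sigma$ with $\langle R,\sigma\rangle\ge c_0\,\omega(R)$, where $c_0>0$ is absolute.

**Lemma 2 (The loop).** Take batches of size $n_0=K(|\mathcal U|+|\mathcal I|+L\delta^{-C})\delta^{-6}$ with $K$ large enough. With probability at least $0.99$, the algorithm returns $h$ such that every $j$ and every matrix or cell test $T$ satisfy
$$
\big|\mathbb E\,(\psi_{u,j}(s)-h_j)\,T\big|\le K\delta. \tag{1}
$$

*Proof.* Condition on $h$ at the start of a round. The logarithm of the number of pairs $(j,T)$ is at most $KD$, where $D=|\mathcal U|+|\mathcal I|+L\delta^{-C}$. Every function $(z_j-h_j)T$ is bounded in absolute value by $\|z\|+1$, whose second moment is at most $K$. Symmetrization and the finite-class Rademacher bound give
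$$
\mathbb E\max_{j,T}\big|\hat c_j(T)-\mathbb E\hat c_j(T)\big|\le K\sqrt{D/n_0}.
$$
Apply Markov's inequality and a union bound over the $C/\delta^2+1$ rounds. With probability at least $0.99$, every deviation in every round is at most $\delta$.

On this event, each update uses a test with true correlation at least $\delta$. Clipping cannot increase the error, so the potential $\mathbb E\|\psi_u(s)-h\|^2$ falls by at least $2\delta^2-\delta^2=\delta^2$. The potential starts at most at $C$, so the algorithm returns within the allowed number of rounds.

In the last round, all empirical correlations are below $2\delta/c_0$. Both test families are closed under negation, which gives (1). ∎

### B.2 Key Lemmas

Fix a graded link. Write $\Psi[a_1,\dots,a_i]$ for its divided differences. Define $N(a)\in\mathbb R^{C+1}$, with coordinates indexed by $0,\dots,C$, through
$$
\langle N(a),w\rangle=\pm\det\big(\Psi[a_1],\Psi[a_1,a_2],\dots,\Psi[a_1,\dots,a_C],\,w\big).
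$$
The sign is fixed in the next lemma.

**Lemma 3 (The hyperplane).** The map $N$ is holomorphic on $E_\rho^C$ and bounded by $K$ on the closure of $E_{\sqrt\rho}^C$. For one choice of the sign, all $a\in[-1,1]^C$ satisfy
$$
\langle N(a),\Psi(\min a)\rangle=0, \tag{2}
$$
$$
\langle N(a),\Psi(t)\rangle\ge\kappa(\min a-t)^C\qquad(-1\le t\le\min a). \tag{3}
$$

*Proof.* The Hermite–Genocchi formula expresses $\Psi[a_1,\dots,a_i]$ as an integral of $\Psi^{(i-1)}$ over convex combinations of the nodes. Ellipses are convex, so this proves holomorphy. Cauchy's estimates give the bound.

For distinct nodes, column operations give
$$
\langle N(a),w\rangle=\pm\frac{\det(\Psi(a_1),\dots,\Psi(a_C),w)}{\prod_{i<j}(a_j-a_i)}.
$$
This expression is symmetric in $a$ and vanishes at $w=\Psi(a_c)$.

Now take $w=\Psi(t)$ on the connected set $t<a_1<\dots<a_C$. By Definition 1, the expression has absolute value at least $\kappa\prod_c(a_c-t)$. Its sign is therefore constant, and we choose it to be positive. Symmetry and continuity give (2) and (3) in general. ∎

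The next lemma is the core of the argument. It says that the average of the feedback cannot stay close to the hyperplanes unless the score is nearly constant.

**Lemma 4 (Variance bound).** Let $a$ be any random vector in $[-1,1]^C$. Put $s=\min a$, $m=\mathbb E\Psi(s)$ and $V=\operatorname{Var}s$. Then
$$
V^{3C/2}\le K\,\mathbb E\langle N(a),m\rangle^2 .
$$

*Proof.* Assume $V>0$. Let $K_0\le K$ bound $|\langle N(a),\Psi(t)\rangle|$ on $[-1,1]^{C+1}$. Set
$$
\theta=\kappa(V/2)^{C/2},\qquad \tau=\min\{V/8,\ \theta/(2K_0)\}.
$$
Since $V\le1$ and $C\ge2$, we have $\tau\ge V^{C/2}/K$. Choose a quantile $t_*$ with $\mathbb P(s>t_*)\le\tau\le\mathbb P(s\ge t_*)$.

Fix a value of $a$ with $t:=\min a\ge t_*$, and let $s'$ be an independent copy of $s$. Then
$$
\mathbb E(t-s')_+^2\ge\mathbb E(t-s')^2-4\tau\ge V/2 .
$$
Jensen's inequality gives $\mathbb E(t-s')_+^C\ge(V/2)^{C/2}$. Use (3) when $s'\le t$ and the bound $K_0$ otherwise:
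$$
\langle N(a),m\rangle=\mathbb E\langle N(a),\Psi(s')\rangle\ge\theta-K_0\tau\ge\theta/2 .
$$
Such values of $a$ have probability at least $\tau$. Hence $\mathbb E\langle N(a),m\rangle^2\ge\tau\theta^2/4\ge V^{3C/2}/K$. ∎

Let $N_u$ denote the map $N$ for the link $\psi_u$.

**Lemma 5 (Approximation).** Let $F(x)=N_{u,l}(a(x))\,N_{u,j}(a(x))$. For each $\xi\in(0,1]$, there is a matrix $\tilde F$ with $|F-\tilde F|\le K\xi$ entrywise and $\|\tilde F\|_{\max}\le K\xi^{-B_0}$.

*Proof.* Let $T_k$ denote the Chebyshev polynomials. Lemma 3 and Bernstein's coefficient bound, applied in each variable, give
$$
F(x)=\sum_{\mathbf k\in\mathbb N^C}c_{\mathbf k}(u)\prod_cT_{k_c}(a_c(x)),\qquad |c_{\mathbf k}(u)|\le K\rho^{-|\mathbf k|/2},
$$
where $|\mathbf k|=\sum_ck_c$. Keep the terms with $|\mathbf k|\le r:=\lceil4\ln(1/\xi)/\ln\rho\rceil$. The error is at most $K\rho^{-r/4}\sum_{\mathbf k}\rho^{-|\mathbf k|/4}\le K\xi$.

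The recurrence $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$ and the bound $\|a_c\|_{\max}\le2$ give $\|T_k(a_c)\|_{\max}\le5^k$. The coefficients depend only on the row. So the truncated sum has max norm at most $K5^r\le K\xi^{-B_0}$. ∎

The last lemma drives Theorem 2(b). Write $f(w)$ for the largest coordinate of $w$.

**Lemma 6 (Too few moments).** Fix $k$. There are reals $m_1=0,m_2,m_3,\dots$ such that the following holds for every $e\ge1$. If polynomials $p_1,\dots,p_e$ of degree at most $k$ in $e+1$ variables satisfy
$$
\sum_{j=1}^ep_j(w)\big(f(w)^j-m_j\big)\ge0\quad\text{for all real }w, \tag{4}
$$
then they are all zero.

*Proof.* Call this statement $\mathsf A_e$. Let $\mathsf B_e$ be the same statement in $e$ variables, under the extra hypothesis that $p_e\ge0$ everywhere or $p_e\le0$ everywhere. Statement $\mathsf B_1$ holds, because a polynomial of one sign with $wp_1(w)\ge0$ vanishes on a half-line.

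*Removing a variable.* Take a nonzero solution of (4) in variables $(w',t)$, with $w'$ nonempty. Let $\nu$ be the largest degree in $t$ among the $p_j$, and let $\bar p_j(w')$ be the coefficient of $t^\nu$ in $p_j$.

- As $t\to-\infty$, eventually $f(w',t)=f(w')$. Dividing (4) by $|t|^\nu$ shows that $(-1)^\nu\bar p$ is a nonzero solution in the variables $w'$.
- As $t\to+\infty$, eventually $f(w',t)=t$. Dividing (4) by $t^{\nu+e}$ shows that $\bar p_e\ge0$.

In particular, $\mathsf B_e$ implies $\mathsf A_e$.

*Induction.* Let $e\ge2$ and assume $\mathsf B_{e-1}$, hence also $\mathsf A_{e-1}$. The unit sphere of coefficient vectors is compact. So there is a finite $S\subset\mathbb R^e$ such that, for every nonzero $(p_1,\dots,p_{e-1})$, the sum over $j<e$ in (4) is negative somewhere on $S$. Choose $m_e>\max_Sf^e$, and take a solution as in $\mathsf B_e$.

Suppose $p_e\ge0$. The last term of (4) is nonpositive on $S$, so $p_1=\dots=p_{e-1}=0$. Then $p_e$ vanishes on the nonempty open set $\{f^e<m_e\}$, so it is zero too.

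Suppose $p_e\le0$ and the solution is nonzero. Remove a variable. We get both $\bar p_e\ge0$ and $\bar p_e\le0$, so $\bar p_e=0$. For large $t$ the last term of (4) is nonpositive, so the sum over $j<e$ is nonnegative. Dividing that sum by $t^{\nu+e-1}$ gives $\bar p_{e-1}\ge0$. Now $(-1)^\nu(\bar p_1,\dots,\bar p_{e-1})$ contradicts $\mathsf B_{e-1}$. This proves $\mathsf B_e$. ∎

### B.3 Proofs of the Main Results

#### B.3.1 Proof of Theorem 1

Work on the event of Lemma 2. Write $\bar h=(1,h)$, and omit the subscript $u$.

**Step 1: the prediction is close to the hyperplane.** By (2),
$$
\sum_{l=0}^CN_lh_l=\langle N,\bar h\rangle=\sum_{j=1}^CN_j\big(h_j-\psi_j(s)\big).
$$
Multiplying the left and right expressions gives
$$
\mathbb E\langle N,\bar h\rangle^2=\sum_{l,j}\mathbb E\big[(h_j-\psi_j(s))\,h_l\,N_lN_j\big].
$$
Replace $N_lN_j$ by its approximation from Lemma 5. Apply Lemma 1 to the matrix $R(x)=\mu(x)(h_j-\psi_j(s))h_l$, which has $\omega(R)\le K\delta$ by (1). With $\xi=\delta^{1/(B_0+1)}$, we get
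$$
\mathbb E\langle N,\bar h\rangle^2\le K(\xi+\delta\xi^{-B_0})\le K\delta^{1/(B_0+1)}. \tag{5}
$$

**Step 2: the prediction is close to its cell average.** For a cell $Z$ of positive mass, put $m_Z=\mathbb E[\Psi(s)\mid Z]$ and $V_Z=\operatorname{Var}(s\mid Z)$. The cell tests in (1) give
$$
\sum_Z\mu(Z)\,\big|m_{Z,j}-\mathbb E[h_j\mid Z]\big|\le K\delta .
$$
Each $h_j$ varies by at most $\delta$ within a cell, and all these quantities are bounded. Writing $Z(x)$ for the cell of $x$, we obtain
$$
\mathbb E\|m_{Z(x)}-\bar h(x)\|^2\le K\delta. \tag{6}
$$

**Step 3: the score is nearly constant on cells.** Equations (5) and (6) give $\mathbb E\langle N,m_{Z(x)}\rangle^2\le K\delta^{1/(B_0+1)}$. All pairs in a cell share one link, so Lemma 4 applies to the conditional law of $a$ on that cell. Together with Jensen's inequality, it gives
$$
\Big(\sum_Z\mu(Z)V_Z\Big)^{3C/2}\le\sum_Z\mu(Z)V_Z^{3C/2}\le K\delta^{1/(B_0+1)} .
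$$
The links are $K$-Lipschitz on $[-1,1]$ by Cauchy's estimates. Using (6) again,
$$
\mathbb E\|h-\psi(s)\|^2\le K\sum_Z\mu(Z)V_Z+K\delta\le K\delta^{2/(3C(B_0+1))}=K\delta^{8/(BC)}.
$$

Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon^{BC/8}$. The total number of samples is at most $K(|\mathcal U|+|\mathcal I|+L\delta^{-C})\delta^{-8}$. Since $C+8\le8C$, this gives the stated bound. Storing $h$ as a table, each round takes polynomial time by Lemma 1. ∎

#### B.3.2 Proof of Corollary 1

If the displayed ranking error occurs, then $|h_1-\psi_{u,1}(s)|\ge c\lambda/2$ at one of the two pairs. By Markov's inequality, each possibility has probability at most $4\varepsilon/(c\lambda)^2$. Add the two bounds and divide by $\mu(A)$. ∎

#### B.3.3 Proof of Theorem 2

**Part (a).** Let $h=\mathbb E\psi(s)$ be the constant predictor, and put $\delta=\max_{j,\sigma}|\operatorname{Cov}(z_j,\sigma)|\le1$. Then (1) holds for all matrix tests, so Step 1 above gives (5). If $\delta=0$, let $\xi\to0$ in that step.

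Lemma 4 now gives $\delta\ge(\operatorname{Var}s)^{BC/8}/K$. Each $z_j$ is a fixed linear combination of outcome indicators, so $\delta\le K\,\mathrm{vis}$. The $\pi_i$ are Lipschitz, so $\mathrm{sig}\le K\operatorname{Var}s$. Since $\mathrm{sig}\le1$, the claim follows.

**Part (b).** Constants in this part depend on the channel and on $k$. The span of the $\pi_i$ contains $1$ and has dimension $e+1$, where $1\le e\le C-1$. We use $e+1$ vectors per user.

*Step 1: a distribution with no low-degree correlation.* Take the numbers $m_j$ from Lemma 6. For $w\in\mathbb R^{e+1}$, put
$$
\Phi(w)=\big((f(w)^j-m_j)\,w^{\mathbf r}\big)_{1\le j\le e,\ |\mathbf r|\le k}.
$$
By Lemma 6, continuity and compactness, there is a finite $S\subset\mathbb Q^{e+1}$ such that every nonzero linear functional is negative somewhere on $\Phi(S)$. Thus $0$ is interior to the convex hull of $\Phi(S)$. In particular, $f$ takes both signs on $S$.

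The Wronskian of linearly independent analytic functions is not identically zero. Choose $t_0\in(-1/2,1/2)$ at which the Wronskian of a basis of the span is nonzero. The span then has a basis $1,\varphi_1,\dots,\varphi_e$ with $\varphi_j(t_0-t)=t^j+O(t^{e+1})$.

Define $\Phi_\gamma$ by replacing $f^j$ in $\Phi$ with $\gamma^{-j}\varphi_j(t_0-\gamma f)$. As $\gamma\to0$, we have $\Phi_\gamma\to\Phi$ on $S$. So for small $\gamma$, the convex hull of $\Phi_\gamma(S)$ contains a fixed ball around $0$.

Mix a small fixed multiple of the uniform law on $S$ with a law that cancels its contribution to the mean of $\Phi_\gamma$. This gives a law $P$ on $S$ with $\mathbb E_P\Phi_\gamma=0$, whose masses are bounded below independently of $\gamma$. The coordinates with $\mathbf r=0$ show that $m_j$ is the mean of $\gamma^{-j}\varphi_j(t_0-\gamma f)$. Hence
$$
\operatorname{Cov}_P\big(\pi_i(t_0-\gamma f(w)),\,p(w)\big)=0\qquad\text{for all }i\text{ and all }\deg p\le k. \tag{7}
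$$
Also $\varphi_1(t_0-\gamma f)=\gamma f+O(\gamma^2)$ on $S$, and $\varphi_1$ is a fixed linear combination of the $\pi_i$. Therefore
$$
\max_i\operatorname{Var}_P\pi_i(t_0-\gamma f)=\Theta(\gamma^2). \tag{8}
$$

*Step 2: users and items.* Choose positive integers $D$ and $n$ such that each $Dw_c$, for $w\in S$, is a sum of $n$ signs. Define a law $\tilde P$ on arrays $b\in\{\pm1\}^{(e+1)\times n}$ as follows. Draw $w\sim P$, and then draw the rows independently and uniformly subject to having sums $Dw_c$.

Let $q$ be large. Items are arrays $v\in\{\pm1\}^{(e+1)\times n\times q}$, and users are arrays $u\in[q]^{(e+1)\times n}$. Put $b(u,v)_{cj}=v_{c,j,u_{cj}}$. This array is uniform when $(u,v)$ is uniform. Let $\mu$ have density $2^{(e+1)n}\tilde P(b(u,v))$ with respect to the uniform law. Then $b\sim\tilde P$ under $\mu$.

Let $\mathbf 1_{c,u}$ be the indicator vector of the $n$ positions $(c,j,u_{cj})$. Define the unit vectors
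$$
g_v=\Big(\frac{v}{\sqrt2\,\|v\|},\ \frac1{\sqrt2},\ 0\Big),\qquad
g_u^c=\Big(\frac{\mathbf 1_{c,u}}{\sqrt{2n}},\ -\sqrt2\,t_0,\ \sqrt{\tfrac12-2t_0^2}\Big).
$$
Then $a_c=-\langle g_u^c,g_v\rangle=t_0-\gamma w_c$, where $w_c=\sum_jb_{cj}/D$ and $\gamma=D/\big(2n\sqrt{(e+1)q}\big)$. We use this $\gamma$ in Step 1. It follows that $s=t_0-\gamma f(w)$, and (8) gives $\mathrm{sig}=\Theta(1/q)$.

*Step 3: the correlations.* Fix an outcome $i$ and put
$$
G(b)=2^{(e+1)n}\tilde P(b)\big(\pi_i(s)-\mathbb E_\mu\pi_i(s)\big).
$$
For a set $J$ of positions, let $\chi_J(b)$ be the product of the entries of $b$ in $J$. By symmetrization [23], $\mathbb E[\chi_J(b)\mid w]$ is a polynomial in $w$ of degree at most $|J|$. So (7) shows that the Fourier coefficient $\hat G(J)$ vanishes for $|J|\le k$. All coefficients satisfy $|\hat G(J)|\le1$.

Let $\sigma=\alpha(u)\beta(v)$ be a sign product. For uniform $u$, the set $J_u=\{(c,j,u_{cj}):(c,j)\in J\}$ is uniform over $q^{|J|}$ distinct sets. Cauchy–Schwarz and Parseval give
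$$
\big|\mathbb E_{\rm unif}\,\chi_J(b)\,\sigma\big|\le\mathbb E_u|\hat\beta(J_u)|\le q^{-|J|/2}.
$$
Consequently
$$
\big|\operatorname{Cov}(\mathbb 1[y=i],\sigma)\big|=\big|\mathbb E_{\rm unif}\,G(b)\,\sigma\big|=O\big(q^{-(k+1)/2}\big).
$$
Lemma 1 gives the same bound for $\mathrm{vis}$. For large $q$, this is at most $\mathrm{sig}^{k/2}$. Replacing $k$ by $2k$ finishes the proof. ∎

#### B.3.4 Proof of Theorem 3

**Step 1: parity as a DPCML score.** Put $k=2C-1$. Associate a string $w\in\{0,1\}^q$ with each item and a $k$-set $S$ with each user. Let $\bar w=(w,1)$, and let $\ell_c=(\mathbf 1_S,\,-2(c-1))$ for $c\le C$. The vectors
$$
g_v=\frac{\bar w\otimes\bar w}{q+1},\qquad g_u^c=-\frac{\ell_c\otimes\ell_c}{k+k^2}
$$
have norm at most $1$. Pad them to unit length, using one new coordinate for items and another for users. With $\gamma=1/((k+k^2)(q+1))$, we get
$$
a_c=\gamma\Big(\sum_{i\in S}w_i-2(c-1)\Big)^2 .
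$$
Thus $s=0$ for even parity and $s=\gamma$ for odd parity.

Set $\varepsilon=(\psi_1(\gamma)-\psi_1(0))^2/400=\Theta(q^{-2})$. If a predictor has error at most $\varepsilon$, then rounding its first coordinate recovers the parity on at least $99\%$ of the pairs.

**Step 2: the reduction.** Suppose the learner exists. Take $W$ users and $W$ items, where $W$ is polynomial in $q$ and exceeds both $\varepsilon^{-K}$ and $100(q^{\alpha k}+1)^2$. The learner uses $n=W\cdot O(q^{\alpha C})$ samples. Since $k>C$, we have $n\le Wq^{\alpha k}/100$ for large $q$.

Draw $n$ uniform pairs and an independent uniform pair $(u^*,v^*)$. With probability at least $0.98$, item $v^*$ occurs at most $q^{\alpha k}$ times, with users that are distinct from each other and from $u^*$. Otherwise output a guess.

Give those users the sets from the parity samples, and give $u^*$ the fresh challenge set. Give all other users independent uniform sets. Item $v^*$ represents the unknown string, and all other items receive independent uniform strings.

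We can generate the feedback outside column $v^*$ directly. In column $v^*$, write the noisy label as $\zeta\in\{\pm1\}$, with mean $1-2\eta$ for even parity and $-(1-2\eta)$ for odd parity. Draw $y$ from
$$
\frac{\pi(0)+\pi(\gamma)}2+\zeta\,\frac{\pi(0)-\pi(\gamma)}{2(1-2\eta)} .
$$
All entries of $\pi(0)$ are positive, so this is a probability vector for large $q$. Its average over the label noise is $\pi(0)$ for even parity and $\pi(\gamma)$ for odd parity.

Outside the event of probability at most $0.02$ above, this simulation coincides with a run on a valid random instance in which $(u^*,v^*)$ is an independent uniform pair. Rounding $h_1(u^*,v^*)$ therefore predicts the challenge parity with probability at least $1-0.02-0.01-0.01>0.9$. The reduction takes time polynomial in $q$, which contradicts Assumption 2. ∎
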